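\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The Price of Follower-Only Communication in Coordinated Tracking of Multi-Agent Systems with Periodic Leader Interruptions and Heterogeneous Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article asks whether the followers in a multi-agent system should keep exchanging information while their links to the leader are periodically down. On a fixed weighted digraph with heterogeneous coupling gains, keeping the follower links on with unchanged gains is compared with muting them. First, each protocol is assigned a contraction exponent per period, which gives the exact tracking threshold for the class of observer-based Lipschitz agents with full-state coupling. Second, for a strongly connected follower graph, keeping the links is shown to be at least as good as muting, for all gains and schedules, if and only if the graph is detail-balanced. Then, over all leader-rooted networks of $N$ followers, the largest factor by which keeping the links can reduce the exponent is found to be $(8/(27\pi^2)+o(1))N^2$. Furthermore, on strongly connected follower graphs, an explicit change of gains during the interruption is shown to remove the loss. Finally, two examples with unit weights are worked out.
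\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{oordinated} tracking of multi-agent systems (MASs) often has to be achieved over links that work only part of the time. When the leader is lost but the followers can still hear one another, the designer may either mute the follower links or keep them running.

Both choices appear in the literature. In intermittent consensus, all links are switched together \cite{wen}. The recent design of Xu et al.\ \cite{xu} deliberately removes the links among agents that the leader cannot reach. In intermittent pinning control, on the other hand, the coupling stays on and only the leader input is switched \cite{xia,liu}. Zhang, Jiang and Wang \cite{zjw} treated observer-based tracking with a separate coupling gain for each follower and three intervals per period: normal communication, follower-only communication, and no communication. They use the same gains in the first two intervals, and regard the growth rate in the second as lying between those in the other two. All of these works give sufficient conditions, which cannot tell which choice is better.

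It is known that more communication need not help on a digraph. Adding or strengthening edges can slow down time-invariant consensus \cite{zcm,wu,jam}, and \cite{xu} describes a switching network in which uninformed agents contaminate informed ones. In the opposite direction, Karlin's reduction principle states that in a constant environment more mixing always hastens decay, on every digraph \cite{alt}. The directed ring is known to have the most oscillatory Laplacian spectrum \cite{gorban}, and a cycling cell population is known to escape periodic killing by resonance \cite{agur}. Our extremal example uses these last two ideas. However, to our knowledge, it has not been determined on which graphs the follower-only interval can do harm, or how large the harm can be.

This article answers both questions for a fixed topology and a periodic schedule. Let $\delta$ be the length of the normal interval and $\lambda$ the smallest eigenvalue of the gain-weighted grounded Laplacian. With muting, the network contracts by $e^{-\lambda\delta}$ per period. Write $e^{-J}$ for the contraction when the links are kept. The contributions are the following.

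(1) On a strongly connected follower graph with any nonzero pinning, $J\ge\lambda\delta$ holds for all heterogeneous gains and schedules exactly when the graph is detail-balanced (Theorem~\ref{th:bal}).

(2) Over all leader-rooted networks of $N$ followers with $\lambda\delta=\theta N$, the infimum of $J$ is asymptotic to $\pi^2/(2(1-\theta)^2N)$ for $0<\theta<1$, and to $(\theta-1-\ln\theta)N$ for $\theta>1$. The supremum of $\lambda\delta/J$ over all networks and schedules is asymptotic to $8N^2/(27\pi^2)$ (Theorem~\ref{th:main}). These constants refer to arbitrary nonnegative weights. The order $N^2$ already occurs with unit weights and gains.

(3) On a strongly connected follower graph, explicit gains for the follower-only interval restore $J\ge\lambda\delta$. They also give a tracking criterion for agents without full-state coupling (Corollary~\ref{cor}).

The lower bound in (2) is stronger than what the usual Lyapunov function, weighted by the left null vector of the Laplacian \cite{cll,liu}, can certify (Remark~\ref{rem}). We obtain it by following the Floquet solution along a random walk on the graph.

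\section{Graph Theory And Problem Formulation}

\subsection{Graph Theory}

The followers are $1,\dots,N$ and the leader is $0$. Follower $i$ listens to follower $j\ne i$ with weight $a_{ij}\ge0$ and to the leader with weight $d_i\ge0$. It is called pinned if $d_i>0$. The Laplacian $L$ has entries $L_{ij}=-a_{ij}$ for $i\ne j$ and satisfies $L\one=0$. Put $D=\diag(d_i)$. The heterogeneous gains are $\Gamma=\diag(\gamma_i)$ with $\gamma_i>0$, and
\[
H=\Gamma(L+D).
\]
We write $\rho(\cdot)$ for the spectral radius and $|\cdot|$ for the Euclidean norm. The symbols $\le$ and $\preceq$ denote the entrywise and the semidefinite order.

If the follower graph is strongly connected, there is a vector $\xi>0$, unique up to scaling, with $\xi^TL=0$. Put $\Xi=\diag(\xi_i)$. Then $L^T\Xi$ is a Laplacian of the reversed graph, and $\Xi L+L^T\Xi\succeq0$. The graph is \emph{detail-balanced} if $\xi_ia_{ij}=\xi_ja_{ji}$ for all $i\neq j$. Connected undirected graphs are examples.

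\subsection{Problem Formulation}

As in \cite{zjw}, the agents obey
\begin{equation}\label{eq:sys}
\dot x_i=Ax_i+Bu_i+f(x_i),\qquad y_i=Cx_i,\qquad \dot x_0=Ax_0+f(x_0),
\end{equation}
with states in $\mathbb R^n$.

\begin{assumption}\label{as:root}
Every follower can be reached from the leader by a directed path.
\end{assumption}

\begin{assumption}\label{as:lip}
The map $f$ is globally Lipschitz with constant $\varpi$, and there are $P_o\succ0$ and $\bar G$ with
$P_o(A+\bar GC)+(A+\bar GC)^TP_o+P_o^2+\varpi^2I\prec0$.
\end{assumption}

Two classical results will be used.

\begin{lemma}[\cite{bp}]\label{lem:M}
Under Assumption~\ref{as:root}, $H$ is a nonsingular M-matrix. The least real part $\lambda$ of its eigenvalues is positive and is itself an eigenvalue. For $s<\lambda$, all principal minors of $H-sI$ are positive. If $H$ is irreducible, then $H^{-1}$ and $e^{-tH}$, $t>0$, have positive entries, $\lambda$ has positive left and right eigenvectors $u$ and $v$, and $e^{\lambda t}e^{-tH}\to vu^T/(u^Tv)$ as $t\to\infty$.
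\end{lemma}

\begin{lemma}[\cite{ftt}]\label{lem:W}
If $z_0,\dots,z_{\ell+1}$ are real and $z_0=z_{\ell+1}=0$, then
\[
\sum_{j=0}^{\ell}(z_{j+1}-z_j)^2\ge4\sin^2\frac{\pi}{2(\ell+1)}\sum_{j=1}^{\ell}z_j^2 .
\]
\end{lemma}

\begin{definition}
The MAS \eqref{eq:sys} achieves tracking if $|x_i(t)-x_0(t)|\to0$ for every $i$ and all initial states of the agents and their observers.
\end{definition}

\section{Stability Analysis}

Each follower runs the observer
\[
\dot{\hat x}_i=A\hat x_i+Bu_i+f(\hat x_i)+\bar G(C\hat x_i-y_i).
\]
Let $0<\delta\le h\le w$ and $\tau=h-\delta$. Modulo the period $w$, communication is normal on $[0,\delta)$, restricted to the followers on $[\delta,h)$, and absent on $[h,w)$. The protocol is
\begin{equation}\label{eq:prot}
u_i=\begin{cases}
\gamma_iK\big[\sum_ja_{ij}(\hat x_j-\hat x_i)+d_i(x_0-\hat x_i)\big],&t\bmod w\in[0,\delta),\\
\gamma_i'K\sum_ja_{ij}(\hat x_j-\hat x_i),&t\bmod w\in[\delta,h),\\
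0,&t\bmod w\in[h,w),
\end{cases}
\end{equation}
where $\Gamma'=\diag(\gamma'_i)\ge0$. We call it \emph{persistent} if $\Gamma'=\Gamma$ and \emph{muted} if $\Gamma'=0$. The persistent protocol is the three-interval protocol of \cite{zjw} on a fixed graph, with the leader term signed like the other terms.

Put $e_i=x_i-x_0$ and $\Psi_i=\hat x_i-x_i$. By Assumption~\ref{as:lip}, $\Psi_i^TP_o\Psi_i$ decays exponentially whatever the input. The stacked tracking error satisfies
\begin{equation}\label{eq:err}
\dot e=(I\otimes A)e+\bar f-(\mathcal H(t)\otimes BK)(e+\Psi),
\end{equation}
where $\bar f_i=f(x_i)-f(x_0)$, and $\mathcal H(t)$ equals $H$, $\Gamma'L$ and $0$ on the three intervals. Define the \emph{contraction exponent}
\begin{equation}\label{eq:J}
J=-\ln\rho\big(e^{-\tau\Gamma'L}e^{-\delta H}\big).
\end{equation}
The muted protocol has exponent $\lambda\delta$. Under full-state coupling, $J/w$ is exactly the amount of instability that the network tolerates.

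\begin{lemma}\label{lem:track}
Suppose Assumptions~\ref{as:root} and \ref{as:lip} hold and $BK=I$. Put $\alpha=\frac12\lambda_{\max}(A+A^T)+\varpi$. If $\alpha w<J$, tracking is achieved. If $\alpha w\ge J$, $A+A^T$ is a multiple of $I$ and $f(x)=\varpi x$, tracking fails.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:err}, the vector $z=(|e_i|)_i$ satisfies $D^+z\le(\alpha I-\mathcal H(t))z+c|\Psi|\one$ for a constant $c$, where $D^+$ is the upper right derivative. The matrix $\alpha I-\mathcal H(t)$ is Metzler and periodic, and its monodromy matrix has spectral radius $e^{\alpha w-J}$. The comparison principle gives the first claim.

For the second, take $\Psi(0)=0$ and $e(0)=z_*\otimes x$, where $x\ne0$ and $z_*$ is a nonnegative eigenvector for the spectral radius in \eqref{eq:J}. Then $|e(kw)|=e^{k(\alpha w-J)}|e(0)|$ for all $k\ge0$.
\end{IEEEproof}

From here until Corollary~\ref{cor}, $J$ denotes the exponent of the persistent protocol. We first identify the graphs on which persistence is harmless.

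\begin{theorem}\label{th:bal}
Suppose the follower graph is strongly connected and $D\ne0$. Then $J\ge\lambda\delta$ holds for all $\Gamma$, $\delta$ and $\tau$ if and only if the graph is detail-balanced. If it is not, there are gains, a schedule and scalar linear agents for which the muted protocol achieves tracking and the persistent protocol does not.
\end{theorem}

\begin{IEEEproof}
If the graph is detail-balanced, $\Gamma L$ and $H$ are self-adjoint for the inner product with weights $\xi_i/\gamma_i$. Their smallest eigenvalues are $0$ and $\lambda$. The product in \eqref{eq:J} therefore has norm at most $e^{-\lambda\delta}$.

Suppose the graph is not detail-balanced. Then the positive matrix $g=(\Xi(L+D))^{-1}$ is not symmetric, say $g_{12}\ne g_{21}$. Column $i$ of $g$ is annihilated by every row of $L+D$ except row $i$. If its maximum is attained at $j\ne i$, it is therefore also attained at every node to which $j$ listens. By strong connectivity it is attained at $i$. The same argument applies to the reversed graph, so $g_{ii}\ge\max(g_{ij},g_{ji})$. In particular,
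\begin{equation}\label{eq:gpos}
2g_{11}-g_{12}-g_{21}>0,\qquad 2g_{22}-g_{12}-g_{21}>0 .
\end{equation}

For a positive probability vector $m$, take $\gamma_i=\xi_i/m_i$ and $M=\diag(m_i)$. Then $H^{-1}=gM$, and $e^{-\tau\Gamma L}\to\one m^T$ as $\tau\to\infty$. Let $v$ and $\tilde v$ be the right Perron vectors of $gM$ and $g^TM$. The left eigenvector of $H$ for $\lambda$ is $M\tilde v$, so Lemma~\ref{lem:M} gives
\begin{equation}\label{eq:R}
\lim_{\delta\to\infty}\lim_{\tau\to\infty}e^{\lambda\delta-J}
=\lim_{\delta\to\infty}e^{\lambda\delta}m^Te^{-\delta H}\one
=\frac{(m^Tv)(m^T\tilde v)}{\sum_im_iv_i\tilde v_i}=:R(m).
\end{equation}
If $m$ has zero entries, the nonzero spectra of $gM$ and $g^TM$ are those of their positive principal submatrices on the support of $m$. The Perron roots are then still algebraically simple, with positive right eigenvectors. Hence $R$ extends continuously to the closed simplex.

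Take $m=(t,1-t,0,\dots,0)^T$ with $0<t<1$. The denominator of $R$ minus its numerator equals
\begin{equation}\label{eq:cov}
t(1-t)(v_1-v_2)(\tilde v_1-\tilde v_2).
\end{equation}
For a positive $2\times2$ matrix $(b_{ij})$ with Perron vector $v$, the first row sum minus the second is $(v_1-v_2)(b_{12}/v_1+b_{21}/v_2)$. Thus $v_1-v_2$ and $\tilde v_1-\tilde v_2$ have the signs of
\[
S=t(g_{11}-g_{21})-(1-t)(g_{22}-g_{12}),\qquad
\tilde S=t(g_{11}-g_{12})-(1-t)(g_{22}-g_{21}).
\]
By \eqref{eq:gpos}, $S+\tilde S=0$ for some $t\in(0,1)$. Since $S-\tilde S=g_{12}-g_{21}\ne0$, the quantity \eqref{eq:cov} is negative for that $t$. So $R>1$ there, and also at nearby positive $m$. By \eqref{eq:R}, $J<\lambda\delta$ for suitable finite $\Gamma$, $\delta$ and $\tau$.

For the last claim, apply Lemma~\ref{lem:track} with $B=C=K=1$, $f=0$ and $A=\alpha$, where $J<\alpha w<\lambda\delta$.
\end{IEEEproof}

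We next determine the size of the harm. For $y>0$, let $J_N(y)$ be the infimum of $J$ over all networks of $N$ followers satisfying Assumption~\ref{as:root}, all gains, and all schedules with $\lambda\delta=y$.

For lower bounds, rescale time so that $\lambda=1$ and $\delta=y$. Ordering the strongly connected components makes $\Gamma L$ and $H$ block triangular, so the spectral radius in \eqref{eq:J} is attained on one component. Let $Q$ be the gain-weighted Laplacian of the edges inside that component. The corresponding block of $\Gamma L$ is $Q$ plus a nonnegative diagonal matrix. Dropping this diagonal matrix increases the exponential entrywise, and so cannot increase $J$. It therefore suffices to bound $J$ from below in the following \emph{reduced setting}, which is assumed in Lemmas~\ref{lem:marks}--\ref{lem:sharp}:
\begin{quote}
$Q$ is the Laplacian of a strongly connected graph with at most $N$ nodes; $H=Q+\diag(\kappa_i)$ with $\kappa\ge0$; all eigenvalues of $H$ have real part at least $1$; and $J=-\ln\rho(e^{-\tau Q}e^{-\delta H})$.
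\end{quote}
Here $J>0$, because all row sums of $e^{-\delta H}$ are below $1$.

Let $X_t$ be the Markov chain that jumps from $i$ to $j$ at rate $-Q_{ij}$, and let $\nu$ be its stationary law. While it is at $i$, \emph{marks} occur at rate $\kappa_i$. Marks do not affect the motion. Let $T$ be the time of the first mark, so that $\Pb_i(T>t)=(e^{-tH}\one)_i$. A subscript $i$ means that $X_0=i$, and no subscript means that $X_0$ has law $\nu$. Put
\[
\Lambda(\theta)=\theta-1-\ln\theta .
\]
Part (a) of the next lemma is a form of the known extremality of the Erlang law among phase-type laws \cite{as,hhht}. We include a short proof.

\begin{lemma}\label{lem:marks}
For every initial state $i$:

(a) $\E_iT\le N$, and $\Pb_i(T>\theta N)\le e^{-N\Lambda(\theta)}$ for $\theta>1$.

(b) The probability that, before $T$, some state is occupied at two times at least $a$ apart is at most $Ne^{-a}$.
\end{lemma}

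\begin{IEEEproof}
For $0\le s<1$ we have $\E_ie^{sT}=((H-sI)^{-1}\kappa)_i$. Entry $(i,j)$ of the adjugate of $H-sI$ is a sum over self-avoiding paths from $i$ to $j$. Each term is the product of the jump rates along the path and the principal minor of $H-sI$ on the remaining nodes. These minors are positive. They are nonincreasing in $s$, since their derivatives are minus sums of smaller principal minors.

The eigenvalues $\lambda_j$ of $H$ satisfy $|\lambda_j|\ge1$, so
\[
\frac{\det(H-sI)}{\det H}=\prod_j|1-s/\lambda_j|\ge(1-s)^N.
\]
Hence $(H-sI)^{-1}\le(1-s)^{-N}H^{-1}$. As $H^{-1}\kappa=\one$, we get $\E_ie^{sT}\le(1-s)^{-N}$. Letting $s\to0$ bounds the mean. Markov's inequality with $s=1-1/\theta$ bounds the tail.

For (b), let $v>0$ be the eigenvector of Lemma~\ref{lem:M}. Then $e^tv_{X_t}1_{\{t<T\}}$ is a nonnegative supermartingale. Start at $j$ and stop at the first $t\ge a$ with $X_t=j$. By optional stopping, this time precedes $T$ with probability at most $e^{-a}$. Apply this at the first visit to each $j$ and sum over $j$.
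\end{IEEEproof}

Let $\sigma$ be the $h$-periodic indicator of $[0,\delta)$, and put $\mu=J/h$. By the Perron--Frobenius theorem, the system $\dot z=-(Q+\sigma(s)\diag(\kappa_i))z$ has a solution $z(s)=e^{-\mu s}F(s)$ on $\mathbb R$ with $F$ positive and $h$-periodic. Regard each component $F_i$ as a function on $\mathbb T=\mathbb R/h\mathbb Z$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the uniform probability measure on $\mathbb T$, and normalize
\[
\sum_i\nu_i\|F_i\|^2=1.
\]
Define
\[
\phi=F_{X_0},\qquad q(t)=\sum_{0<t'\le t}\|F_{X_{t'}}-F_{X_{t'-}}\|^2,\qquad \eta_t=\|F_{X_t}-\phi(\cdot+t)\| .
\]
Let $\Omega_t\subset\mathbb T$ be the union of the arcs $[t',t'+\delta)$ over all marks $t'\le t$. The next lemma says that, when $J$ is small, the walk nearly translates the profile $\phi$, and $\phi$ nearly vanishes on these arcs.

\begin{lemma}\label{lem:energy}
For every $t\ge0$,
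\begin{gather}
\E q(t)\le2\mu t,\qquad \E\eta_t^2\le2\mu t,\qquad \E\|1_{\Omega_t}\phi\|^2\le2\mu t,\label{eq:three}\\
\sum_i\nu_i\sup_{t'\le t}\E_i\eta_{t'}^2\le e^{2\mu t}+1-2e^{-\mu t}.\label{eq:sup}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Multiply $\dot F_i=\mu F_i-(QF)_i-\sigma\kappa_iF_i$ by $\nu_iF_i$, sum over $i$, and average over $\mathbb T$. Since $Q\one=0$ and $\nu^TQ=0$, this gives
\[
\mu\ge\frac12\sum_{i\ne j}\nu_i(-Q_{ij})\|F_i-F_j\|^2 ,
\]
which is the first bound by stationarity.

Put $\psi_t=F_{X_t}(\cdot-t)$, so that $\eta_t=\|\psi_t-\phi\|$ and $\E\|\psi_t\|^2=1$. Given the path, the event $s\notin\Omega_t$ has probability $\exp(-\int_0^t\sigma(s-t')\kappa_{X_{t'}}dt')$. The Feynman--Kac formula for $z$ thus reads
\begin{equation}\label{eq:FK}
\E_i\big[\psi_t(s)1_{\{s\notin\Omega_t\}}\big]=e^{-\mu t}F_i(s).
\end{equation}
Hence $\E\langle\psi_t,1_{\Omega_t^c}\phi\rangle=e^{-\mu t}$. By positivity, $\E\eta_t^2\le2-2e^{-\mu t}$. By the Cauchy--Schwarz inequality, $\E\|1_{\Omega_t^c}\phi\|^2\ge e^{-2\mu t}$. These give the other two bounds in \eqref{eq:three}.

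For $t'\le t$, \eqref{eq:FK} and the Markov property give $\E_i\psi_{t'}\ge e^{-\mu t}F_i$ and $\E_i[\psi_t\mid X_{t'}]\ge e^{-\mu t}\psi_{t'}$ pointwise. With Jensen's inequality,
\[
\E_i\eta_{t'}^2\le e^{2\mu t}\E_i\|\psi_t\|^2+(1-2e^{-\mu t})\|F_i\|^2 .
\]
The right side does not depend on $t'$. Averaging over $i$ proves \eqref{eq:sup}.
\end{IEEEproof}

The number of followers also enters through \emph{loop erasure}. Suppose a piece of path visits at most $k$ distinct states. Erasing its loops leaves fewer than $k$ of its jumps. So, for any function of the state with values in a normed space, the squared increment between the endpoints is at most $k$ times the sum of the squared jumps.

\begin{lemma}\label{lem:crude}
In the reduced setting, $J\ge\min(\delta,1)/(500N)$.
\end{lemma}

\begin{IEEEproof}
Let $\underline F(s)=\min_{0\le t\le h}F_{X_t}(s)$. Loop erasure for each $s$, together with \eqref{eq:three}, gives
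\begin{equation}\label{eq:c1}
\E\|\phi-\underline F\|^2\le N\,\E q(h)\le2NJ .
\end{equation}
Put $t_*=\max(h,5N)$ and $\Omega=\Omega_{t_*}$, and let $|\Omega|$ be its normalized measure. For $0\le t\le h$,
\[
\underline F(s)^2\le2\phi(s+t)^2+2\big(F_{X_t}(s)-\phi(s+t)\big)^2 .
\]
Integrate over those $t\in[0,h]$ with $s+t\in\Omega$, divide by $h$, and average over $s$. By \eqref{eq:three},
\begin{equation}\label{eq:c2}
\E\big[|\Omega|\,\|\underline F\|^2\big]\le2\E\|1_\Omega\phi\|^2+\frac2h\int_0^h\E\eta_t^2\,dt\le6\mu t_* .
\end{equation}

Let $\delta'=\min(\delta,N)$. We claim that some $p_0>0$ satisfies
\[
\Pb_i(|\Omega|\ge p_0)\ge\tfrac12\ \text{ for all }i,\qquad \mu t_*/p_0\le20NJ/\delta'.
\]
If $h\le5N$, take $p_0=\delta/h$, since by Lemma~\ref{lem:marks} a mark occurs before $t_*$ with probability at least $4/5$.

If $h>5N$, consider the intervals $[5Nj,5Nj+4N]$ for $0\le j<\lfloor h/(5N)\rfloor$. There are at least $h/(10N)$ of them, and each is free of marks with probability at most $1/4$. With probability at least $1/2$, at least half of them contain a mark. Each of these contributes an arc of length $\delta'$ to $\Omega$, and the arcs are disjoint. So $p_0=\delta'/(20N)$ works.

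Since $\phi$ depends only on $X_0$, the claim, \eqref{eq:c1} and \eqref{eq:c2} give
\[
\frac12\le\E\big[1_{\{|\Omega|\ge p_0\}}\|\phi\|^2\big]\le4NJ+\frac{12\mu t_*}{p_0}\le\frac{244NJ}{\min(\delta,1)} .
\]
\end{IEEEproof}

The main step comes next. The profile $\phi$ must fit into the gaps between the arcs, which forces it to be steep. The walk must translate this steep profile across each gap with only $N$ distinct states, which forces it to dissipate energy.

\begin{lemma}\label{lem:sharp}
Along any sequence of reduced systems with $N\to\infty$ and $\delta/N\to\theta\in(0,1]$,
\[
\liminf NJ\ge\frac{\pi^2}{2(1-\theta)^2},
\]
where the right side is $+\infty$ for $\theta=1$.
\end{lemma}

\begin{IEEEproof}
Passing to a subsequence, we may assume that $NJ$ has a finite limit. Fix an integer $r\ge5$ with $r\theta>2$, and put
\[
\Delta=\delta/r,\qquad t_*=(r+1)h,\qquad \Omega=\Omega_{t_*},\qquad \bar\ell=\lfloor r(1-\theta)/\theta\rfloor+1 .
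\]
Then $\mu t_*=(r+1)J=O(1/N)$. For large $N$ we also have $t_*\ge2N$ and $(r+\bar\ell)\Delta\ge(1+c)N$, with $c>0$ fixed. All $o(\cdot)$ and $O(\cdot)$ terms below refer to $N\to\infty$ with $r$ fixed, and are uniform in the state $i$.

Define
\[
U_i=\{s\in\mathbb T:\Pb_i(s\in\Omega)\le N^{-1/2}\},\qquad
\epsilon_i=\|1_{U_i^c}F_i\|,\qquad
\bar\eta_i^2=\sup_{t\le t_*}\E_i\eta_t^2 .
\]
By Lemma~\ref{lem:energy},
\begin{equation}\label{eq:small}
\sum_i\nu_i\epsilon_i^2\le2\mu t_*N^{1/2}=o(1),\qquad \sum_i\nu_i\bar\eta_i^2=o(1).
\end{equation}

\emph{Step 1: runs in $U_i$ are short.} A run of length $\ell$ is a sequence $s,s+\Delta,\dots,s+(\ell-1)\Delta$ of points of $U_i$, not necessarily distinct. Consider a run with $1\le\ell\le\bar\ell+1$. With $\Pb_i$-probability $1-o(1)$, none of its points is in $\Omega$. On that event no mark up to time $t_*$ lies in
\begin{equation}\label{eq:free}
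\big(s-\delta,\ s+(\ell-1)\Delta\big]+h\mathbb Z .
\end{equation}
The intervals in \eqref{eq:free} have length $(r+\ell-1)\Delta$. For large $N$ this length is less than $h$. Otherwise all of $[0,t_*]$ would be free of marks with probability $1-o(1)$, contrary to Lemma~\ref{lem:marks}(a). Thus $[0,t_*]$ contains $r$ disjoint intervals of the family \eqref{eq:free}.

If $\ell=\bar\ell+1$, their length is at least $(1+c)N$. This again contradicts Lemma~\ref{lem:marks}(a), applied at the left endpoint of one of them. Hence the maximal run length $\ell_i$ satisfies $\ell_i\le\bar\ell$.

\emph{Step 2: the profile is steep.} Suppose $\ell_i\ge1$, and put $b_i=\|F_i(\cdot+\Delta)-F_i\|$. The set $U_i$ is a disjoint union of maximal runs. Apply Lemma~\ref{lem:W} to $1_{U_i}F_i$ on each of them, and integrate over their first points. This gives
\[
2\sin\frac{\pi}{2(\ell_i+1)}\,\|1_{U_i}F_i\|\le\|(1_{U_i}F_i)(\cdot+\Delta)-1_{U_i}F_i\|\le b_i+2\epsilon_i .
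\]
Since $1/\sin x\le1/x+1$ on $(0,\pi/2]$,
\begin{equation}\label{eq:steep}
\|F_i\|\le\frac{\ell_i+3}{\pi}\,b_i+O(\epsilon_i).
\end{equation}

\emph{Step 3: translating the profile costs energy.} Take a run of length $\ell_i$ and the $r$ intervals from Step 1. They are deterministic once $i$ is given. In each of them place $k_i=r+\ell_i-2$ closed blocks of length $\Delta$, separated by gaps of length $\sqrt N$. They fit for large $N$.

By Step 1 and Lemma~\ref{lem:marks}(b), the following event has $\Pb_i$-probability $1-o(1)$: within each of the $r$ intervals, different blocks visit disjoint sets of states. On this event, the numbers $n_j$ of distinct states visited in the $rk_i$ blocks satisfy $\sum_jn_j\le rN$.

For block $j$, written $[t_j,t_j+\Delta]$, translation invariance of the norm and loop erasure give
\[
b_i=\|\phi(\cdot+t_j+\Delta)-\phi(\cdot+t_j)\|
\le\sqrt{n_j\,\big(q(t_j+\Delta)-q(t_j)\big)}+\eta_{t_j}+\eta_{t_j+\Delta}.
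\]
Summing and using the Cauchy--Schwarz inequality, we find on the same event that
\[
rk_ib_i\le\sqrt{rNq(t_*)}+\sum_j(\eta_{t_j}+\eta_{t_j+\Delta}).
\]
The left side is deterministic. Taking $L^2(\Pb_i)$ norms yields
\begin{equation}\label{eq:cost}
k_ib_i\le(1+o(1))\sqrt{N\,\E_iq(t_*)/r}+O(\bar\eta_i).
\end{equation}

\emph{Step 4: averaging.} As $r\ge5$, the ratio $(\ell+3)/(r+\ell-2)$ is nondecreasing in $\ell$. So \eqref{eq:steep} and \eqref{eq:cost} give
\[
\|F_i\|\le(1+o(1))\frac{\bar\ell+3}{\pi(r+\bar\ell-2)}\sqrt{N\,\E_iq(t_*)/r}+O(\epsilon_i+\bar\eta_i).
\]
This also holds if $U_i$ is empty, since then $\|F_i\|=\epsilon_i$. Take $L^2(\nu)$ norms, and use \eqref{eq:small} and $\E q(t_*)\le2(r+1)J$. In the limit $N\to\infty$,
\[
1\le\frac{\bar\ell+3}{\pi(r+\bar\ell-2)}\sqrt{\frac{2(r+1)}{r}\lim NJ}.
\]
As $r\to\infty$, $(\bar\ell+3)/(r+\bar\ell-2)\to1-\theta$. Hence $\pi\le(1-\theta)\sqrt{2\lim NJ}$. For $\theta=1$ this rules out a finite limit, and for $\theta<1$ it is the assertion.
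\end{IEEEproof}

The matching example is the \emph{unit ring}: follower $i$ listens to follower $i+1$ modulo $N$ with weight $1$, and $\Gamma=I$. The schedule is tuned so that a wave of error passes the pinned nodes only while the leader is disconnected.

\begin{lemma}\label{lem:ring}
Consider unit rings whose pinned nodes are $1,\dots,p$, with arbitrary positive weights. Suppose $p/N\to\zeta$ and $\delta/N\to\theta$, where $\zeta+\theta<1$. Then there are choices $h=N+O(1/N)$ for which
\[
\limsup NJ\le\frac{\pi^2}{2(1-\zeta-\theta)^2}.
\]
\end{lemma}

\begin{IEEEproof}
Put $b=\lfloor N-p-\delta-N^{2/3}\rfloor$, $\omega=\pi/b$ and $h=N\omega/\sin\omega$. Let $z_{p+j}=\sin\omega j$ for $0\le j\le b$, and let $z$ vanish elsewhere. The matrix $\Phi=e^{-\delta H}e^{-\tau L}$ has spectral radius $e^{-J}$. With $Q=L$ and $\kappa_i=d_i$ we have $(\Phi z)_i=\E_i[z_{X_h}1_{\{T>\delta\}}]$. Here $X_t=i+\Pi_t$ modulo $N$, where $\Pi$ is a Poisson process of rate $1$.

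Let $i=p+j$ with $0<j<b$. By Poisson tail bounds, outside an event of probability $O(e^{-cN^{1/3}})$ we have
\[
\Pi_\delta\le N-p-b,\qquad |\Pi_h-N|\le b.
\]
The first inequality keeps the walk away from the pinned nodes up to time $\delta$, so $T>\delta$. The second gives $z_{X_h}\ge\sin\omega(j+\Pi_h-N)$, because $\sin\omega x\le0$ on $[-b,0]\cup[b,2b]$.

Since $h\sin\omega=N\omega$, the Poisson characteristic function gives
\[
\E\sin\omega(j+\Pi_h-N)=e^{-h(1-\cos\omega)}\sin\omega j .
\]
Also $\sin\omega j\ge2/b$. Therefore
\[
\Phi z\ge\big(e^{-h(1-\cos\omega)}-O(Ne^{-cN^{1/3}})\big)z .
\]
As $\Phi\ge0$ and $0\ne z\ge0$, the factor on the right is a lower bound for $\rho(\Phi)$. Thus $J\le(1+o(1))\pi^2N/(2b^2)$.
\end{IEEEproof}

These estimates combine into the main result.

\begin{theorem}\label{th:main}
For the persistent protocol on weighted networks of $N$ followers satisfying Assumption~\ref{as:root}:

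(a) $J_N(y)\ge\min(y,1)/(500N)$ for all $N$ and all $y>0$.

(b) For $0<\theta<1$, $\displaystyle\lim_{N\to\infty}NJ_N(\theta N)=\frac{\pi^2}{2(1-\theta)^2}$.

(c) For $\theta>1$, $\displaystyle\lim_{N\to\infty}J_N(\theta N)/N=\theta-1-\ln\theta$.

(d) The worst ratio of the muted exponent to the persistent exponent, over all such networks, gains and schedules, is
\[
\sup\frac{\lambda\delta}{J}=\Big(\frac{8}{27\pi^2}+o(1)\Big)N^2\qquad(N\to\infty).
\]
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{lem:crude} gives (a), and Lemma~\ref{lem:sharp} gives the lower bound in (b). In the reduced setting, the maximum row sum norm gives $e^{-J}\le\max_i\Pb_i(T>\delta)$. By Lemma~\ref{lem:marks},
\begin{equation}\label{eq:super}
J_N(y)\ge N\Lambda(y/N)\qquad(y>N),
\end{equation}
which is the lower bound in (c).

For the upper bounds, take any sequence $d=d(N)\to\infty$. Pin the first $p=\lceil N/\sqrt{\ln d}\,\rceil=o(N)$ nodes of the unit ring with weight $d$. The positive eigenvector satisfies $(1+d_i-\lambda)v_i=v_{i+1}$. So $0<\lambda<1$ and
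\begin{equation}\label{eq:char}
(1+d-\lambda)^p(1-\lambda)^{N-p}=1 .
\end{equation}
Hence $(1-\lambda)^N\le d^{-p}$, and $\lambda\to1$. Set $\delta=\theta N/\lambda$. For $\theta<1$, Lemma~\ref{lem:ring} with $\zeta=0$ completes (b). For $\theta>1$, consider the walk started at $p+1$. Stirling's formula gives
\[
\lim_{\tau\to\infty}e^{-J}=\frac1N\sum_i\Pb_i(T>\delta)\ge\frac1N\Pb(\Pi_\delta=N-p-1)=e^{-N(\Lambda(\theta)+o(1))},
\]
which completes (c).

The supremum in (d) equals $\sup_yy/J_N(y)$. Take any sequence $y=y(N)$, and pass to a subsequence along which $y/N\to\theta\in[0,\infty]$. If $\theta=0$, (a) gives $y/J_N(y)\le500N\max(y,1)=o(N^2)$. If $1<\theta\le\infty$, \eqref{eq:super} gives $y/J_N(y)=O(1)$. If $0<\theta\le1$, Lemma~\ref{lem:sharp} gives
\[
\limsup\frac{y}{N^2J_N(y)}\le\frac{2\theta(1-\theta)^2}{\pi^2}\le\frac{8}{27\pi^2}.
\]
By (b), the last value is attained with $y=N/3$.
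\end{IEEEproof}

By Lemma~\ref{lem:track}, part (d) is also the largest factor by which persistence can reduce the tolerable instability $\alpha$ of agents with full-state coupling.

\begin{remark}\label{rem}
Part (b) cannot be proved with a constant diagonal quadratic Lyapunov function that is nonincreasing under the follower-only coupling. On the unit ring, $\Theta L+L^T\Theta\succeq0$ forces $L^T\Theta\one=0$, so a diagonal $\Theta$ must be a multiple of $I$. It then certifies the exponent $\frac\delta2\lambda_{\min}(H+H^T)$. For the rings used above, a sine test vector on the unpinned nodes bounds this by
\[
\delta\Big(1-\cos\frac{\pi}{N-p+1}\Big)\sim\frac{\pi^2\theta}{2N}.
\]
This is smaller than the guarantee in (b) by the factor $\theta(1-\theta)^2\le4/27$.
\end{remark}

Theorems~\ref{th:bal} and \ref{th:main} assume that the followers leave their gains unchanged when the leader is lost. If they can detect the loss, as muting also requires, they can retune instead. The design below uses the classical diagonal scaling of an M-matrix by its left and right eigenvectors.

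\begin{corollary}\label{cor}
Suppose the follower graph is strongly connected and $D\ne0$. Let $u$ and $v$ be as in Lemma~\ref{lem:M}, and use in \eqref{eq:prot} the gains
\begin{equation}\label{eq:retune}
\gamma_i'=c\,\xi_iv_i/u_i,\qquad c\ge0 .
\end{equation}
Then $J\ge\lambda\delta$ for every schedule.

Moreover, let Assumption~\ref{as:lip} hold and let $B$ be arbitrary. Suppose that $P\succ0$ and $W=PA+A^TP+P^2+\varpi^2I$ satisfy
\[
W-2\lambda PBB^TP\preceq-2\beta P,\qquad W\preceq2\chi P,\qquad \beta\delta>\chi(w-\delta)
\]
for some scalars $\beta$ and $\chi$. Then $K=B^TP$ achieves tracking for every $h\in[\delta,w]$.
\end{corollary}

\begin{IEEEproof}
Let $\Theta=\diag(u_i/v_i)$. The symmetric matrix $\Theta H+H^T\Theta-2\lambda\Theta$ has nonpositive off-diagonal entries and annihilates $v>0$. It is therefore positive semidefinite. By \eqref{eq:retune},
\[
\Theta\Gamma'L+L^T\Gamma'\Theta=c(\Xi L+L^T\Xi)\succeq0 .
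\]
In the $\Theta$-weighted norm, the two factors in \eqref{eq:J} thus have norms at most $1$ and $e^{-\lambda\delta}$. This proves the first claim.

For the second, set $V=e^T(\Theta\otimes P)e$. Use \eqref{eq:err}, the two matrix inequalities just proved, and $2e_i^TP\bar f_i\le e_i^T(P^2+\varpi^2I)e_i$. For a constant $c'$, they give $\dot V\le-2\beta V+c'|\Psi|\sqrt V$ on the normal interval and $\dot V\le2\chi V+c'|\Psi|\sqrt V$ on the other two. Since $\beta\delta>\chi(w-\delta)$ and $\Psi$ decays exponentially, $V\to0$.
\end{IEEEproof}

\section{Numerical Examples}

Both examples have $a_{ij},d_i\in\{0,1\}$, as in \cite{zjw}. The values follow from the formulas above, without simulation.

\emph{Example 1:} A strongly connected graph on two nodes is always detail-balanced, so the smallest harmful case of Theorem~\ref{th:bal} has three followers. Take a directed ring with node $1$ pinned:
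\[
L+D=\begin{pmatrix}2&-1&0\\0&1&-1\\-1&0&1\end{pmatrix},\qquad \Gamma=\diag(25,\ 3.5,\ 3.5).
\]
Then $\lambda=1$, $v=(25,49,35)^T$ and $u=(1,10,14)^T$. The normalized left null vector of $\Gamma L$ is $m=(7,50,50)^T/107$. The limit \eqref{eq:R} equals
\[
\frac{(m^Tv)(u^T\one)}{u^Tv}=\frac{21875}{21507}>1 .
\]
So persistence is strictly worse than muting once $\delta$, and then $\tau$, are large. By Corollary~\ref{cor}, switching to $\Gamma'=\diag(25,\ 4.9,\ 2.5)$ during the interruption removes the loss for every schedule.

\emph{Example 2:} Take the unit ring with $N$ even, and pin nodes $1,\dots,N/2$ with weight $1$. Equation \eqref{eq:char} becomes $(2-\lambda)(1-\lambda)=1$, so $\lambda=(3-\sqrt5)/2$. Let $\delta=N/6$, and let $w=h=N+O(1/N)$ as in Lemma~\ref{lem:ring}. That lemma gives $J\le(9\pi^2/2+o(1))/N$, and hence
\[
\frac{\lambda\delta}{J}\ge\Big(\frac{3-\sqrt5}{54\pi^2}+o(1)\Big)N^2 .
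\]
The muted protocol tolerates any instability below $\lambda\delta/w\to\lambda/6\approx0.0637$. The persistent protocol tolerates at most $(9\pi^2/2+o(1))/N^2$. For the agents $\dot x_i=0.05x_i+u_i$ with $K=1$ and all large $N$, tracking therefore holds if the followers fall silent together with the leader, and fails if they keep communicating.

\section{Conclusions}

Follower-only communication during periodic leader interruptions has been compared with muting on a fixed digraph. Among strongly connected follower graphs, it is harmless for all heterogeneous gains and schedules exactly on the detail-balanced ones. Over all leader-rooted weighted networks, its worst-case cost in the contraction exponent is a factor $(8/(27\pi^2)+o(1))N^2$, approached by a resonant directed ring. The worst exponent changes from order $1/N$ to order $N$ as $\lambda\delta/N$ crosses $1$. On strongly connected follower graphs, retuning the gains during the interruption avoids the loss. Exact thresholds for switching topologies, and for agents without full-state coupling, are not addressed here.

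\begin{thebibliography}{99}
\bibitem{wen} G. Wen, Z. Duan, W. Ren, and G. Chen, ``Distributed consensus of multi-agent systems with general linear node dynamics and intermittent communications,'' \emph{Int. J. Robust Nonlinear Control}, vol. 24, pp. 2438--2457, 2014.
\bibitem{xu} H. Xu, B. Wang, S. Liu, C. Shen, X. Meng, and G. Wen, ``A network transformation mapping approach to synchronization of multi-agent systems with disconnected switching topologies,'' arXiv:2604.23203, 2026.
\bibitem{xia} W. Xia and J. Cao, ``Pinning synchronization of delayed dynamical networks via periodically intermittent control,'' \emph{Chaos}, vol. 19, 013120, 2009.
\bibitem{liu} X. Liu and T. Chen, ``Synchronization of complex networks via aperiodically intermittent pinning control,'' \emph{IEEE Trans. Autom. Control}, vol. 60, pp. 3316--3321, 2015.
\bibitem{zjw} Y. Zhang, Y. Jiang, and S. Wang, ``Observer-based coordinated tracking control for nonlinear multi-agent systems with intermittent communication under heterogeneous coupling framework,'' arXiv:2206.14562, 2022.
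\bibitem{zcm} H.-T. Zhang, Z. Chen, and X. Mo, ``Effect of adding edges to consensus networks with directed acyclic graphs,'' \emph{IEEE Trans. Autom. Control}, vol. 62, pp. 4891--4897, 2017.
\bibitem{wu} X. Wu, X. Liu, C. Zhang, T. Chen, and W. Lu, ``Spectral sensitivity of directed weighted networks: Why weakening edges may trigger synchronization,'' arXiv:2605.11728, 2026.
\bibitem{jam} S. Jiang, J. Zhou, Y. Wang, J.-a. Lu, and J. L\"u, ``Jamming in multi-agent systems: A necessary and sufficient condition and minimum repair,'' arXiv:2612.16591, 2026.
\bibitem{alt} L. Altenberg, ``Resolvent positive linear operators exhibit the reduction phenomenon,'' arXiv:1108.4546, 2011.
\bibitem{gorban} A. N. Gorban, N. Jarman, E. Steur, C. van Leeuwen, and I. Tyukin, ``Leaders do not look back, or do they?'' arXiv:1505.01440, 2015.
\bibitem{agur} Z. Agur, ``Resonance and anti-resonance in the design of chemotherapeutic protocols,'' \emph{J. Theor. Med.}, vol. 1, pp. 237--245, 1998.
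\bibitem{cll} T. Chen, X. Liu, and W. Lu, ``Pinning complex networks by a single controller,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 54, pp. 1317--1326, 2007.
\bibitem{bp} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. Philadelphia: SIAM, 1994.
\bibitem{ftt} K. Fan, O. Taussky, and J. Todd, ``Discrete analogs of inequalities of Wirtinger,'' \emph{Monatsh. Math.}, vol. 59, pp. 73--90, 1955.
\bibitem{as} D. Aldous and L. Shepp, ``The least variable phase type distribution is Erlang,'' \emph{Stochastic Models}, vol. 3, pp. 467--473, 1987.
\bibitem{hhht} Q.-M. He, G. Horv\'ath, I. Horv\'ath, and M. Telek, ``Moment bounds of PH distributions with infinite or finite support based on the steepest increase property,'' \emph{Adv. Appl. Probab.}, vol. 51, pp. 168--183, 2019.
\end{thebibliography}
\end{document}
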